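# Sharp convergence rates for multiple objective programming with soft and hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A decision maker often wants to study the trade-offs for some constraints of a model, while the others have to be met exactly. We consider a convex program with $k$ constraints, of which $r\ge 1$ are turned into additional objectives. The program is accessed only through weighted-sums problems in which all $k$ constraints are relaxed. Klamroth and Tind approximate the nondominated set for all $k+1$ criteria with gauge error $O(m^{-2/k})$ after $m$ iterations. We show that the nondominated set under the $k-r$ hard constraints can be approximated with gauge error $O((k/m)^{2/r})$, where $m$ counts every weighted-sums problem solved. The result assumes a compact set of criterion vectors, exact solutions of the subproblems, and a known strictly feasible point that strictly dominates the reference point. The constant is absolute, and the problem data affect only the value of $m$ from which the bound applies. In the worst case over problems and subproblem solvers, the bound is best possible up to an absolute factor for all $k$ and $r$. The method uses centroids of convex sets, whose computation is not counted.

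**Keywords** Constrained optimization · Multiple objective programming · Lagrangian relaxation · Convergence rate · Lower bounds

## 1 Introduction

The constraints of a practical optimization model rarely have the same status. A budget or a delivery date may be negotiable, and the decision maker then wants to know what can be gained by changing it. Capacity limits and safety requirements leave no such freedom. Both kinds of constraints may make the model hard to solve, so that both are relaxed in the subproblems. Only the first kind, however, gives rise to trade-offs that have to be displayed.

Klamroth and Tind (2007) associate with a constrained program (CP) with $k$ constraints a multiple objective program (MOP) with $k+1$ criteria. They approximate its nondominated set by the inner approximation method of Klamroth et al. (2002), which measures the error by the gauge of the current approximation. Their main result (Theorem 16) states that for convex problems this error is $O(m^{-2/k})$ after $m$ iterations. The constant depends on the problem, and $m$ counts the points added rather than the weighted-sums problems, of which there is one for each new facet. They also discuss restricting the refinement to the part of the nondominated set that matters for the CP. Their conclusion is that for $k\ge2$ all cones must in general be refined.

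The exponent $2/k$ has a long history. It goes back to Dudley (1974) and Bronshtein and Ivanov (1975). It was obtained for adaptive methods by Rote (1992) in the plane and by Kamenev (1992, 1994) in general, see also Lotov et al. (2004). More recently, Lammel and Küfer (2023) analyzed sandwich algorithms under regularity assumptions. Ararat et al. (2024) proved the rate $O(m^{-2/k})$ for an outer approximation method based on Euclidean norm minimization, and Alshahrani (2026) extended it to $\ell_p$ norms. Naszódi et al. (2020) showed that a convex body in $\mathbb R^{k+1}$ with centroid at the origin can be approximated within a factor $1+\varepsilon$ by a polytope with $(C/\varepsilon)^{k/2}$ vertices, for small $\varepsilon$ and an absolute constant $C$.

If only $r$ constraints are negotiable, one can apply such a method to $r+1$ criteria and keep the other constraints in the scalarized problems. Each of these is then a CP in its own right. It can be solved through its Lagrangian dual by a cutting plane method with primal recovery (Levin 1965; Newman 1965; Nemirovski et al. 2010), with $O(\log(1/\varepsilon))$ weighted-sums problems for fixed $k$. Even if only $O(\varepsilon^{-r/2})$ scalarizations are needed, this combination gives the bound $O(\varepsilon^{-r/2}\log(1/\varepsilon))$. We know of no better bound in the literature for $1\le r<k$.

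In this paper we determine the worst-case order in all three parameters $\varepsilon$, $r$ and $k$. Under the assumptions of Sect. 2.1, gauge error $\varepsilon\le1$ is reached after at most

$$(k+1)\Big(18\,\big(300/\sqrt\varepsilon\,\big)^{r}+5\ln(1/\sigma)\Big)$$

weighted-sums problems, where $\sigma$ is the relative slack of the given starting point (Theorem 4). A convex example with a suitable solver shows that the leading term cannot be improved, apart from the numerical constants (Theorem 5). Thus only the negotiable constraints enter the exponent, and the others contribute a linear factor. For $r=k$ we recover the rate of Klamroth and Tind, now with an absolute constant and with all subproblems counted. These statements concern a new rule for selecting the weights, not the facet rule of their paper.

The method combines known ingredients. Boundary points $y$ and their normals $p$ are parametrized by the products $p_iy_i$, as in the factorization theorem of Lozanovskii (1969) and the entropy map of Odell and Schlumprecht (1994). A net is placed in the parameter set, in the spirit of Dudley (1974), and one dual problem for each net point is treated by the center of gravity method. The main observation is that the level sets of neighboring dual problems are comparable, even in the directions of the multipliers of the hard constraints. Hence a single volume potential can be carried through the whole net, and each net point costs $O(k)$ subproblems on average. A volume potential that spans several cutting plane runs was used for a different purpose by Jiang (2021).

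Section 2 introduces the problem and the error measure, and Sect. 3 studies the dual problems. Section 4 contains the algorithm, its convergence rate, the lower bound and the consequences for Lagrangian relaxation. Section 5 lists some remaining questions.

## 2 Problem formulation

For vectors, $u\geqq w$ means $u_i\ge w_i$ for all $i$, and $u>w$ means $u_i>w_i$ for all $i$. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The volume $\kappa_j$ of the unit ball of $\mathbb R^j$ satisfies $\kappa_j\le(2\pi e/j)^{j/2}$.

### 2.1 Soft and hard constraints

Consider the CP

$$\max\{f(x):\ g_i(x)\ge0,\ i=1,\dots,k,\ x\in S\}. \tag{1}$$

Let $1\le r\le k$. We call the first $r$ constraints *soft* and the others *hard*, and we study the MOP

$$\max\{(f(x),g_1(x),\dots,g_r(x)):\ g_i(x)\ge0,\ i=r+1,\dots,k,\ x\in S\}. \tag{2}$$

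For $r=k$ this is the associated MOP of Klamroth and Tind (2007). By adding constants to $f,g_1,\dots,g_r$ we move the reference point of the approximation to the origin. The bounds on the soft constraints reappear as parameters in Sect. 4.4.

Put $n=k+1$ and $d=r+1$. Let $z(x)=(f(x),g_1(x),\dots,g_k(x))\in\mathbb R^n$, with components indexed from $0$, and let $Z=z(S)$. The following assumptions hold throughout.

(A1) The set $Z$ is compact.

(A2) A point $\hat z\in\operatorname{conv}Z$ with $\hat z>0$ is given.

(A3) For any $\lambda\geqq0$, a solver returns the criterion vector of an optimal solution of the *weighted-sums problem*

$$\max\{\lambda^Tz(x):\ x\in S\}. \tag{3}$$

When (3) is solved we say that $\lambda$ is *evaluated*. No other access to the problem is used.

Assumption (A2) is a Slater condition for the hard constraints, and it says that $\hat z$ strictly dominates the reference point. We measure its quality by

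$$\sigma=\min_{0\le i\le k}\ \frac{\hat z_i}{\max_{z\in Z}|z_i|}\in(0,1].$$

The algorithm will not need to know $\sigma$.

### 2.2 Inner and outer approximations

A compact set $A\subseteq\operatorname{conv}Z$ is called *admissible* if $\hat z\in\operatorname{conv}A$. For such a set let

$$B(A)=\{y\in\mathbb R^d:\ y\geqq0,\ z\geqq(y,0)\text{ for some }z\in\operatorname{conv}A\}.$$

This set is compact and convex, and it contains a positive vector. With $y$ it contains every $y'$ with $0\leqq y'\leqq y$.

The problem is called *convex* if $S$ is convex and $f,g_1,\dots,g_k$ are concave. In this case the maximal points of $B(Z)$ are the nondominated points of (2) in the nonnegative orthant. Moreover, every point of $B(A)$ is attained or dominated by a convex combination of the solutions behind $A$ that satisfies the hard constraints exactly. Without convexity, all results below remain true as statements about $\operatorname{conv}Z$.

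The gauge of the inner approximation $B(A)$ and its error are

$$\gamma_A(y)=\min\{t\ge0:\ y\in tB(A)\},\qquad \operatorname{err}(A)=\max_{y\in B(Z)}\gamma_A(y)-1 .$$

For $r=k$ this is the error measure of Klamroth and Tind (2007).

Let $\varphi_A(\lambda)=\max_{z\in A}\lambda^Tz$, so that $\varphi_Z(\lambda)$ is the optimal value of (3). We write $\lambda=(p,u)$ with $p\in\mathbb R^d$ and $u\in\mathbb R^{k-r}$. For $\lambda\geqq0$ we have

$$p^Ty\le\varphi_Z(\lambda)\qquad\text{for all }y\in B(Z). \tag{4}$$

The evaluated weights therefore define an outer approximation

$$B^{\rm out}=\{y\geqq0:\ p^Ty\le\varphi_Z(\lambda)\text{ for all evaluated }\lambda=(p,u)\}\supseteq B(Z).$$

### 2.3 Interrelating weighted sums and the gauge

For $p\geqq0$ let $H_A(p)=\max\{p^Ty:\ y\in B(A)\}$. Since $B(A)$ is closed downwards within the orthant, a point $y\geqq0$ outside $B(A)$ can be separated from it by a nonnegative normal. Consequently,

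$$\gamma_A(y)=\max_{p\geqq0,\ p\ne0}\frac{p^Ty}{H_A(p)},\qquad 1+\operatorname{err}(A)=\max_{p\geqq0,\ p\neq0}\frac{H_Z(p)}{H_A(p)}. \tag{5}$$

The number $H_A(p)$ is also the maximum of $(p,0)^Tz$ over $z\in\operatorname{conv}A$ subject to $z\geqq0$. This program has the strictly feasible point $\hat z$. It therefore has optimal Lagrange multipliers and no duality gap (Rockafellar 1970, Theorem 28.2), which gives

$$H_A(p)=\min\{\varphi_A(\lambda):\ \lambda\geqq(p,0)\}. \tag{6}$$

## 3 Dual problems with a logarithmic penalty

### 3.1 Level sets

Let $\Lambda=\{(p,u):\ p>0,\ u\geqq0\}$. For an admissible set $A$ and a vector $q\in\mathbb R^d$ with $q>0$, consider the convex function

$$G_A^q(\lambda)=\varphi_A(\lambda)-\sum_{i=0}^r q_i\ln p_i,\qquad \lambda=(p,u)\in\Lambda .$$

Note that only the weights of the $r+1$ objectives of (2) are penalized. Enlarging $A$ can only increase $G_A^q$, and $G_A^q\le G_Z^q$.

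Multiplying $z_i$ by a positive number and dividing $\lambda_i$ by the same number changes $G_A^q$ only by a constant. The error measure and the algorithm of Sect. 4.1 are invariant under this operation. For the analysis we may thus assume that $\max_{z\in Z}|z_i|=1$ for all $i$. Then

$$\sigma\|\lambda\|_1\le\varphi_A(\lambda)\le\|\lambda\|_1\qquad\text{for all }\lambda\geqq0 . \tag{7}$$

In particular, $G_A^q$ has compact level sets and attains its minimum $\mu_A(q)$. For $t>0$ we put

$$E_A^q(\lambda)=G_A^q(\lambda)-\mu_A(q),\qquad v_A(q,t)=\operatorname{vol}\{\lambda\in\Lambda:\ E_A^q(\lambda)\le t\}.$$

Let $\lambda^*$ be a minimizer and let $\theta\ge1$. By convexity, shrinking the level set for $\theta t$ by the factor $1/\theta$ towards $\lambda^*$ maps it into the level set for $t$. Hence

$$v_A(q,\theta t)\le\theta^n\,v_A(q,t). \tag{8}$$

If $w\geqq0$, then subadditivity of $\varphi_A$ and (7) give $E_A^q(\lambda^*+w)\le\|w\|_1$. Hence

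$$v_A(q,t)\ge t^n/n!\,. \tag{9}$$

### 3.2 Changing the penalty coefficients

A minimizer of $G_A^q$ may move far when $q$ changes slightly, because the multipliers $u$ are not penalized. The level sets, however, are stable.

**Theorem 1** *Let $\eta>0$, and let $q,q'>0$ satisfy*

$$|q_i'-q_i|<\tfrac12q_i\quad(i=0,\dots,r),\qquad\sum_{i=0}^r\frac{(q'_i-q_i)^2}{q_i}\le\eta . \tag{10}$$

*Then, for every admissible $A$ and every $\lambda\in\Lambda$,*

$$E_A^{q'}(\lambda)\le\tfrac32E_A^q(\lambda)+4\eta\qquad\text{and}\qquad E_A^{q}(\lambda)\le2E_A^{q'}(\lambda)+4\eta .$$

*Proof* Let $\lambda^*=(p^*,u^*)$ minimize $G_A^q$. Put $t_i=p_i/p_i^*$ and $\omega(t)=t-1-\ln t$. The directional derivative of $G_A^q$ at $\lambda^*$ towards $\lambda$ is nonnegative. By convexity of $\varphi_A$, this gives $\varphi_A(\lambda)-\varphi_A(\lambda^*)\ge\sum_iq_i(t_i-1)$, and therefore

$$E_A^q(\lambda)\ge\sum_iq_i\,\omega(t_i). \tag{11}$$

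For $b>-1$, the function $b\ln t-\omega(t)$ is largest at $t=1+b$. Its value there is $(1+b)\ln(1+b)-b\le b^2$. Taking $b=\pm2\beta$, we obtain

$$|\beta\ln t|\le\tfrac12\omega(t)+2\beta^2\qquad\text{for }|\beta|<\tfrac12,\ t>0 .$$

We apply this with $\beta=(q_i'-q_i)/q_i$ and $t=t_i$, multiply by $q_i$ and sum. By (10) and (11),

$$\Big|\sum_i(q_i'-q_i)\ln t_i\Big|\le\tfrac12E_A^q(\lambda)+2\eta .$$

The function $D(\lambda)=G_A^{q'}(\lambda)-G_A^{q'}(\lambda^*)$ equals $E_A^q(\lambda)-\sum_i(q_i'-q_i)\ln t_i$. Hence

$$\tfrac12E_A^q-2\eta\le D\le\tfrac32E_A^q+2\eta .$$

It follows that $-2\eta\le\min D\le0$. Since $E_A^{q'}=D-\min D$, both claims follow. □

### 3.3 Relation to the approximation error

Solving one penalized problem approximately controls the inner and the outer error for a whole region of boundary points.

**Theorem 2** *Let $y\in B(Z)$ and $p\geqq0$ satisfy $p^Ty=H_Z(p)=1$, and put $a_i^0=\sqrt{p_iy_i}$. Let $a>0$ satisfy $a\geqq a^0$, and put $q_i=a_i^2$. If $A$ is admissible and $\lambda'=(p',u')\in\Lambda$ satisfies $G_Z^q(\lambda')\le\mu_A(q)+\eta$, then*

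$$\big[1-H_A(p)\big]+\big[\varphi_Z(\lambda')-p'^{\,T}y\big]\le2\eta+2\|a-a^0\|^2, \tag{12}$$

*and both brackets are nonnegative. Moreover, $\varphi_Z(\lambda')\ge\ln2-\eta$.*

*Proof* The brackets are nonnegative by $B(A)\subseteq B(Z)$ and by (4). Note that $\|a^0\|=1$, so $s=\sum_iq_i=\|a\|^2\ge1$.

Let $y^*>0$ maximize $\sum_iq_i\ln y_i$ over the positive vectors of $B(Z)$, and put $p^*_i=q_i/y_i^*$. The first order optimality condition reads $H_Z(p^*)=p^{*T}y^*=s$. Let $\tilde p=(p+p^*)/2$ and $\tilde y=(y+y^*)/2$, which are positive vectors.

By the Cauchy–Schwarz inequality,

$$\tilde p_i\tilde y_i\ge\Big(\frac{a_i^0+a_i}2\Big)^2=q_i(1-\theta_i)^2,\qquad\text{where }\theta_i=\frac{a_i-a_i^0}{2a_i}\in[0,\tfrac12].$$

Since $\ln(1-\theta)\ge-\theta-\theta^2$ on $[0,\frac12]$, we get

$$\sum_iq_i\ln\frac{\tilde p_i\tilde y_i}{q_i}\ge-a^T(a-a^0)-\tfrac12\|a-a^0\|^2=-\frac{s-1}2-\|a-a^0\|^2 . \tag{13}$$

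By (6) there is a $\lambda\geqq(\tilde p,0)$ with $\varphi_A(\lambda)=H_A(\tilde p)\le(H_A(p)+s)/2$. Inserting it into $G_A^q$ yields

$$\mu_A(q)\le\frac{H_A(p)+s}{2}-\sum_iq_i\ln\tilde p_i . \tag{14}$$

On the other hand, (4) applied to $y^*$ gives $\varphi_Z(\lambda')\ge\frac12[\varphi_Z(\lambda')-p'^{\,T}y]+p'^{\,T}\tilde y$. Also $t\tilde y_i-q_i\ln t\ge q_i+q_i\ln(\tilde y_i/q_i)$ for every $t>0$. Thus

$$G_Z^q(\lambda')\ge\tfrac12\big[\varphi_Z(\lambda')-p'^{\,T}y\big]+s+\sum_iq_i\ln\frac{\tilde y_i}{q_i}. \tag{15}$$

Substituting (14) and (15) into the hypothesis and using (13), we obtain (12).

Finally,

$$G_Z^q(\lambda')-\eta\le\mu_A(q)\le G_Z^q(2\lambda')=G_Z^q(\lambda')+\varphi_Z(\lambda')-s\ln2 ,$$

which proves the last claim. □

## 4 Approximation of the nondominated set under hard constraints

### 4.1 The approximation algorithm

The vectors $a^0$ of Theorem 2 lie in the set $\Sigma=\{a\in\mathbb R^d:\ a\geqq0,\ \|a\|=1\}$. This set has dimension $r$, whatever the number of hard constraints. We cover it by a grid.

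Given $0<\varepsilon\le1$, put

$$\eta=\frac{\varepsilon}{48},\qquad\rho=\sqrt{\eta/5},\qquad\delta=\frac{\rho}{\sqrt d}.$$

Then $\rho<0.065$. Let $J$ be the set of nonnegative integer vectors $j\in\mathbb Z^d$ whose cube $\delta(j+[0,1]^d)$ meets $\Sigma$. For $j\in J$ define

$$a(j)=\delta(j+5\cdot\mathbf 1),\qquad q_i(j)=a_i(j)^2 .$$

If $a^0\in\Sigma$ lies in the cube of $j$, then

$$a(j)\geqq a^0,\qquad\|a(j)-a^0\|^2\le25\rho^2=5\eta . \tag{16}$$

In particular, $1\le\sum_iq_i(j)\le(1+5\rho)^2\le2$.

The cubes have diameter $\rho$. They lie in the nonnegative part of the shell with radii $1-\rho$ and $1+\rho$, which has volume at most $2^{-d}\kappa_d\cdot2\rho d(1+\rho)^r$. Dividing by $\delta^d$ and using $d\le2^r$, we find

$$|J|\le2d\Big(\frac{\pi e}2\Big)^{d/2}\Big(\frac{1+\rho}{\rho}\Big)^r\le\Big(\frac{19}{\rho}\Big)^r\le M:=\Big(\frac{300}{\sqrt\varepsilon}\Big)^r. \tag{17}$$

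Call $j,j'\in J$ *neighbors* if their cubes intersect. In this case $a=a(j)$ and $a'=a(j')$ satisfy $|a_i'-a_i|\le\delta\le a_i/5$. Hence $q_i(j')/q_i(j)\in[0.64,1.44]$, and

$$\sum_i\frac{(q_i(j')-q_i(j))^2}{q_i(j)}=\sum_i(a_i'-a_i)^2\Big(1+\frac{a_i'}{a_i}\Big)^2\le4.84\,d\delta^2\le\eta .$$

So neighbors satisfy (10). The cubes cover the connected set $\Sigma$, and therefore the neighbor graph is connected. Traversing a spanning tree gives a walk $j^1,\dots,j^L$ with $L\le2M$ that passes through all of $J$ and moves only between neighbors.

The algorithm follows this walk. It maintains a finite set $A$ and an evaluated weight $\lambda^c$, the *incumbent*. Whenever a weight is evaluated, the point returned by the solver is added to $A$.

*Initialization.* Let $A=\{\hat z\}$. Evaluate $\lambda^c=(p,0)$ with $p_i=q_i(j^1)/\hat z_i$.

*Visits.* For $l=1,\dots,L$, put $q=q(j^l)$ and repeat the following step as long as the *gap* $\Delta=E_A^q(\lambda^c)$ exceeds $\eta$.

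1. Let $\bar\lambda$ be the centroid of $O=\{\lambda\in\Lambda:\ G_A^q(\lambda)\le G_A^q(\lambda^c)\}$.
2. Evaluate $\bar\lambda$.
3. If $G_A^q(\bar\lambda)<G_A^q(\lambda^c)$ for the enlarged set $A$, replace $\lambda^c$ by $\bar\lambda$.

Both $A$ and $\lambda^c$ are passed on from one visit to the next. Note that

$$G_A^q(\lambda)=G_Z^q(\lambda)\qquad\text{for every evaluated }\lambda\text{ and every }q, \tag{18}$$

because $A$ contains a maximizer for $\lambda$.

### 4.2 Convergence rate

The analysis uses the following classical result.

**Theorem 3** (Grünbaum 1960) *Let $O\subseteq\mathbb R^n$ be a compact convex set with nonempty interior. A closed halfspace whose boundary passes through the centroid of $O$ contains at most the fraction $1-1/e$ of the volume of $O$.*

We follow the potential

$$\Psi=\ln v_A(q,\max\{\Delta,\eta\})$$

through the whole run. As long as $\Delta>\eta$, it equals $\ln\operatorname{vol}O$. The potential changes in three ways.

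*(a) A step after which the gap still exceeds $\eta$.* Let $\bar z$ be the point returned for $\bar\lambda$, and let $\psi(\lambda)=\lambda^T\bar z-\sum_iq_i\ln p_i$. This is a differentiable convex minorant of the new function $G_A^q$. Its value $\psi(\bar\lambda)=G_Z^q(\bar\lambda)$ is at least the value of the new incumbent. If $\nabla\psi(\bar\lambda)$ were zero, the new gap would be zero, which is not the case.

The new set $O$ is contained in the old one, because the function has increased and the value of the incumbent has not. It is also contained in the halfspace $\nabla\psi(\bar\lambda)^T(\lambda-\bar\lambda)\le0$. By Theorem 3, $\Psi$ decreases by at least

$$c_0=-\ln(1-1/e)>0.458 .$$

*(b) The last step of a visit.* Let $A$, $\lambda^c$ and $\Delta>\eta$ refer to the state before the step, and let $A'$ be the enlarged set. By (18), $\mu_{A'}(q)\le G_{A'}^q(\lambda^c)=\mu_A(q)+\Delta$. Since $G_{A'}^q\ge G_A^q$, it follows that

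$$\{E_{A'}^q\le\eta\}\subseteq\{E_A^q\le2\Delta\}.$$

By (8), $\Psi$ increases by at most $n\ln2$.

*(c) The move from $q$ to the next vector $q'$.* Before the move we have $\Delta\le\eta$ and $\Psi=\ln v_A(q,\eta)$. By Theorem 1, the new gap is at most $6\eta$, and

$$\{E_A^{q'}\le6\eta\}\subseteq\{E_A^q\le16\eta\}.$$

By (8), $\Psi$ increases by at most $n\ln16$.

It remains to bound the range of the potential. By (9), we always have $\Psi\ge\ln(\eta^n/n!)$. Together with (a), this shows that every visit ends.

For the initial value, let $q=q(j^1)$ and $s=\sum_iq_i\in[1,2]$. The first incumbent satisfies $q_i\le p_i\le q_i/\sigma$. Hence

$$G_A^q(\lambda^c)\le\frac s\sigma-\sum_iq_i\ln q_i\le\frac s\sigma+s\ln\frac ds\le\frac2\sigma+2\ln d .$$

Let $\lambda$ belong to the level set that defines the initial potential. Then $G_A^q(\lambda)\le G_A^q(\lambda^c)+\eta$. If $t=\|\lambda\|_1\ge1$, then (7) and $p_i\le t$ give

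$$\sigma t-2\ln t\le\frac2\sigma+2\ln d+1 .$$

Using $\ln t\le\sigma t/4+\ln(4/\sigma)-1$, we obtain

$$\frac{\sigma t}2\le\frac2\sigma+2\ln\frac{4d}\sigma\le\frac{10d}\sigma .$$

The level set therefore lies in the simplex $\{\lambda\geqq0:\ \|\lambda\|_1\le20d/\sigma^2\}$, whose volume is $(20d/\sigma^2)^n/n!$. We conclude that

$$\Psi_{\rm initial}-\Psi_{\rm final}\le n\ln\frac{20d}{\sigma^2\eta}=n\ln\frac{960\,d}{\sigma^2\varepsilon}. \tag{19}$$

This leads to the main result.

**Theorem 4** *Consider a CP (1) with $k$ constraints, of which $r\ge1$ are soft, and assume (A1)–(A3). For $0<\varepsilon\le1$, the algorithm of Sect. 4.1 stops after at most*

$$(k+1)\Big(18\,\big(300/\sqrt\varepsilon\,\big)^{r}+5\ln(1/\sigma)\Big)$$

*weighted-sums problems (3). At termination,*

$$\operatorname{err}(A)\le\varepsilon\qquad\text{and}\qquad B^{\rm out}\subseteq(1+\varepsilon)B(Z).$$

*Proof* Let $T$ be the total number of steps in all visits. At most $L$ of them are of type (b), and there are fewer than $L$ moves. Adding up the changes (a)–(c) and using (19) gives

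$$c_0(T-L)\le Ln\ln32+n\ln\frac{960\,d}{\sigma^2\varepsilon}.$$

Since $L\le2M$ and $n\ge2$, it follows that

$$T\le16.2\,nM+2.2\,n\ln\frac{960\,d}{\varepsilon}+4.4\,n\ln\frac1\sigma .$$

We have $\ln(960d/\varepsilon)\le10r/\sqrt\varepsilon$. Hence the middle term, together with the one evaluation of the initialization, is at most $23nr/\sqrt\varepsilon\le nM$. This proves the bound on the number of subproblems.

Now let $y\in B(Z)$ and $p\geqq0$ satisfy $p^Ty=H_Z(p)=1$. The vector $a^0$ of Theorem 2 lies in $\Sigma$, and hence in the cube of some $j\in J$. Let $\lambda'=(p',u')$ be the incumbent at the end of a visit of $j$, and let $q=q(j)$. By (18), we had $G_Z^q(\lambda')\le\mu_A(q)+\eta$ at that time, and this inequality persists when $A$ grows.

By (16), the right-hand side of (12) is at most $12\eta=\varepsilon/4$. Theorem 2 also gives $\varphi_Z(\lambda')\ge\frac12$. Thus

$$H_A(p)\ge1-\frac\varepsilon4,\qquad p'^{\,T}y\ge\Big(1-\frac\varepsilon2\Big)\varphi_Z(\lambda'). \tag{20}$$

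Every nonzero $p\geqq0$ can be scaled to $H_Z(p)=1$ and paired with a maximizer $y$. So the first inequality and (5) give $\operatorname{err}(A)\le\varepsilon$.

Every nonzero point of $B^{\rm out}$ can be written as $\theta y$ with $\theta>0$ and $\gamma_Z(y)=1$. By (5), this $y$ can be paired with a suitable $p$. Since $\theta p'^{\,T}y\le\varphi_Z(\lambda')$, the second inequality in (20) gives $\theta\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$. □

The accuracy need not be fixed in advance. For the budgets $m'=1,2,4,\dots$, run the algorithm with $\varepsilon=300^2(36n/m')^{2/r}$. Skip a run if $\varepsilon>1$, and interrupt it when its budget is used up. Let $A_m$ consist of $\hat z$ and all points returned in the first $m$ evaluations of this sequence of runs.

**Corollary 1** *Assume (A1)–(A3) and $1\le r\le k$. Then*

$$\operatorname{err}(A_m)\le300^2\Big(\frac{144(k+1)}{m}\Big)^{2/r}\qquad\text{for all }m\ge4(k+1)\max\{36\cdot300^r,\ 10\ln(1/\sigma)\}.$$

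*Proof* Within the first $m$ evaluations, some run with budget $m'\ge m/4$ has had its full budget available. For this run $\varepsilon\le1$, and each of the two terms in the bound of Theorem 4 is at most $m'/2$. Hence the run has terminated with error at most $\varepsilon$. Additional points do not increase the error. □

For $r=k$ the factor $(144(k+1))^{2/k}$ is bounded, so $\operatorname{err}(A_m)\le Cm^{-2/k}$ with an absolute constant $C$. Suppose in addition that $Z$ lies in the nonnegative orthant. Then the mean of $k+1$ individual maximizers of the criteria can serve as $\hat z$, with $\sigma\ge1/(k+1)$. The threshold for $m$ then depends on $k$ alone.

### 4.3 A lower bound

The set $B(A)$ is all that can be guaranteed from the answers of the solver, since the same answers could have come from a problem with criterion set $A$. We now show that every method needs as many answers as in Corollary 1, up to constants.

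Let $h=\max\{k-r,1\}$. Consider the convex problem with variables $x=(\xi,\nu)$ given by

$$\begin{aligned}
S&=[0,1]^r\times\{\nu\in\mathbb R^h:\ \nu\geqq0,\ \mathbf 1^T\nu=1\},\\
f(x)&=1-\|\xi\|^2/(2r),\\
g_i(x)&=\xi_i&&(i=1,\dots,r),\\
g_{r+i}(x)&=\nu_i-1/(2h)&&(i=1,\dots,k-r).
\end{aligned} \tag{21}$$

We take $\hat z=z(\mathbf 1/2,\mathbf 1/h)$, for which $\sigma\ge1/(2k)$. Every weighted sum is separable and linear in $\nu$. It therefore has a maximizer in which $\nu$ is one of the unit vectors $\nu^1,\dots,\nu^h$. We fix a solver that always returns such a maximizer.

**Theorem 5** *Let $1\le r\le k\le m$. Let $A$ consist of $\hat z$ and the answers of this solver to any $m$ weighted-sums problems for (21). Then*

$$\operatorname{err}(A)\ge\frac1{120^2}\Big(\frac km\Big)^{2/r}.$$

*Proof* Put $\varepsilon=\operatorname{err}(A)$. Let $X_i$ consist of $\mathbf 1/2$ and all $\xi$ for which $z(\xi,\nu^i)$ was returned. Then $\sum_i|X_i|\le m+h\le2m$.

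The point $\hat z$ is the mean of the points $z(\mathbf 1/2,\nu^i)$. So every point of $\operatorname{conv}A$ is a convex combination of points $z(\xi,\nu^i)$ with $\xi\in X_i$. If the point satisfies the hard constraints, each index $i$ carries total weight at least $1/(2h)$ in this combination. This is trivially true for $r=k$ as well.

Fix $\tau\in[0,1]^r$ and let $p=(1,\tau/r)$. The objective vector $y(\xi)=(1-\|\xi\|^2/(2r),\xi)$ belongs to $B(Z)$, and

$$p^Ty(\xi)=H-\frac{\|\xi-\tau\|^2}{2r},\qquad\text{where }H=1+\frac{\|\tau\|^2}{2r}\le\frac32 .$$

Thus $H_Z(p)=H$, and (5) gives

$$H-\frac{3\varepsilon}2\le\frac H{1+\varepsilon}\le H_A(p)\le H-\frac1{2h}\sum_{i=1}^h\frac{\operatorname{dist}(\tau,X_i)^2}{2r}.$$

Hence $\sum_i\operatorname{dist}(\tau,X_i)^2\le6\varepsilon rh$. At least $h/2$ of the indices $i$ therefore satisfy $\operatorname{dist}(\tau,X_i)^2\le12\varepsilon r$. Integrating the number of such indices over $\tau\in[0,1]^r$, we obtain

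$$\frac h2\le2m\,\kappa_r(12\varepsilon r)^{r/2}\le2m\,(15\sqrt\varepsilon\,)^r .$$

Since $k\le(r+1)h\le2^rh$, this implies $(15\sqrt\varepsilon\,)^r\ge k/(8^rm)$, which is the claim. □

Consider the class of convex problems with (A1)–(A3) and $\sigma\ge1/(2k)$. For $m$ beyond a threshold depending only on $k$ and $r$, Corollary 1 and Theorem 5 determine the best possible worst-case error on this class. It lies between two absolute constant multiples of $(k/m)^{2/r}$.

### 4.4 Application in Lagrangian relaxation

One run of the algorithm provides solutions and multipliers for all right-hand sides of the soft constraints. For $b\in\mathbb R^r$ with $b\geqq0$, let

$$V_A(b)=\max\{z_0:\ z\in\operatorname{conv}A,\ z_i\ge b_i\ (1\le i\le r),\ z_i\ge0\ (r<i\le k)\}.$$

For finite $A$ this is a linear program. For a convex problem, $V_Z(b)$ is the optimal value of the CP with soft bounds $b$.

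Every evaluated weight has $\lambda_0>0$ and so defines Lagrange multipliers $\lambda_i/\lambda_0$. The best of the resulting Lagrangian bounds is

$$U(b)=\min_{\lambda\text{ evaluated}}\ \frac1{\lambda_0}\Big(\varphi_Z(\lambda)-\sum_{i=1}^r\lambda_ib_i\Big).$$

**Corollary 2** *Under the assumptions of Theorem 4, the following inequalities hold at termination for every $b\geqq0$ with $V_Z(b)\ge0$:*

$$V_Z(b)\le(1+\varepsilon)\,V_A\Big(\frac b{1+\varepsilon}\Big),\qquad V_Z(b)\le U(b)\le(1+\varepsilon)\,V_Z\Big(\frac b{1+\varepsilon}\Big).$$

*Proof* The point $(V_Z(b),b)$ lies in $B(Z)\subseteq(1+\varepsilon)B(A)$. This gives the first inequality, and (4) gives the second. Consequently $U(b)\ge0$, and the point $(U(b),b)$ lies in $B^{\rm out}\subseteq(1+\varepsilon)B(Z)$. This gives the third inequality. □

Note that only the soft bounds are perturbed in these estimates.

### 4.5 Comparison

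Table 1 sets the results beside the bounds discussed in the introduction.

**Table 1** Effort needed for approximation error $\varepsilon$

| Approach | Quantity counted | Bound |
|---|---|---|
| All $k+1$ criteria (Klamroth and Tind 2007) | points added | $O(\varepsilon^{-k/2})$ for a fixed problem |
| $O(\varepsilon^{-r/2})$ scalarizations, each solved by cutting planes | all problems (3) | $O(\varepsilon^{-r/2}\log(1/\varepsilon))$ for a fixed problem |
| Theorem 4 | all problems (3) | at most $k\,(C/\varepsilon)^{r/2}+Ck\ln(1/\sigma)$, with $C$ absolute |
| Any method, worst case (Theorem 5) | all problems (3) | at least $k\,(c/\varepsilon)^{r/2}$ for $\varepsilon<c$, with $c>0$ absolute |

The view of all trade-offs need not be given up. Alternating the evaluations of a run for $r<k$ with those of a run for $r=k$ preserves both rates and only doubles the number of subproblems.

## 5 Conclusions

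The convergence rate $O(m^{-2/k})$ for the MOP associated with a convex CP treats every constraint as an objective. If only $r$ constraints are negotiable and a strictly feasible point is known, the best possible worst-case rate is of order $(k/m)^{2/r}$, with all weighted-sums problems counted. The multipliers of the hard constraints have to be located to high accuracy only once. Afterwards they can be followed along the nondominated set at an average cost of $O(k)$ subproblems per grid point, independently of the accuracy.

Several questions remain. The numerical constants have not been optimized, and we have not shown that the additive term $k\ln(1/\sigma)$ is necessary. Exact centroids are expensive to compute, so the results concern the number of subproblems and not the total running time. It would be useful to obtain the same count with cheaper centers and with inexact solutions of the subproblems. For nonconvex problems the method approximates the Lagrangian dual bounds, and other scalarizations would be needed to reach unsupported nondominated points.
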